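# Polynomial-Time Computation of Rate-Distortion-Perception Functions of Positive Markov Sources under Sufficiently Tight Relative Entropy Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rate-distortion-perception function (RDPF) of finite-alphabet sources with memory, where the perception constraint bounds the relative entropy rate of the reconstruction with respect to the source. This function is a limit of problems of growing dimension, and the usual block bounds take time exponential in $1/\epsilon$ to reach accuracy $\epsilon$. We show that the perception constraint removes this obstacle when its Lagrange multiplier satisfies $1/2<s_P<\infty$. In this range, for every Markov or hidden Markov source with positive transition probabilities, the optimal test channels of all block lengths are generated by one exponentially decaying interaction. Consequently, the stationary optimizer is unique, the optimal Lagrangian value is infinitely differentiable in the multipliers, and increments of the block values converge exponentially fast. For each fixed source of this kind, each distortion level $D>0$, and each sufficiently small perception level $P>0$, the RDPF is then computable in time polynomial in $1/\epsilon$. Neither weak memory nor low distortion is assumed. The range $s_P\le1/2$ and the endpoint $P=0$ remain open.

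## I. Introduction

The RDPF [1], [2] is the least rate at which a source can be described when the reconstruction must be close to it both sample by sample and in distribution. Serra, Stavrou and Kountouris [3] extended the Blahut–Arimoto algorithm [4] to this function, for memoryless sources and per-letter $f$-divergence constraints. The signals that motivate the theory have memory, however, and their realism lies in their joint statistics. For them the RDPF is a limit of problems on $n$-letter blocks, and an algorithm for each block does not tell us how large $n$ must be.

The difficulty is already present without perception. Gray [5] found the rate-distortion function of the binary symmetric Markov source only below a critical distortion. The general bounds of Wyner and Ziv [6] have error $O(1/n)$, so using them takes time $2^{O(1/\epsilon)}$.

We show that a sufficiently tight perception constraint makes the problem tractable. Our starting point is the Jacobian in [3, Theorem 6]. For $f=-\log$, the matrix $\Gamma$ through which perception enters that Jacobian equals $s_PI$ on every alphabet. Perception therefore damps perturbations as strongly on long words as on single letters. We turn this into locality in time: for $s_P>1/2$, distant letters interact exponentially weakly in the optimal test channel.

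### A. Related Work

For a fixed finite alphabet, convergent RDPF algorithms appear in [3] and [9]. The survey [10] reviews these methods and sequence-level perception constraints. Sources with memory have been studied under causal conditional perception [11], and entropic transport between stationary processes is expressed as a limit of block problems in [12]. Further bounds for binary Markov sources without perception appear in [7], [8]. We know of no earlier polynomial-time method for the RDPF of Markov sources under an active sequence-level constraint.

Several of our tools are known. For $s_P\ge1$, our block iteration is a scaling algorithm for unbalanced transport, and its contraction is proved in [13]. The same contraction factor, with the same threshold $1/2$, occurs for Augustin means [14]. We measure dependence by Birkhoff's cross-ratios [15]. One step of our proof is a quantitative relative of Bradley's $\psi$-mixing theorem [16], and uses a dyadic variance bound in the style of Ibragimov [17]. Another uses the identity behind Chib's method [18].

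It is also known that one application of a memoryless map preserves Gibbs measures with exponentially decaying memory [19]. The decay rate can deteriorate, so this does not control the fixed point of an iteration that applies such maps indefinitely. Controlling that fixed point is the main technical step here.

### B. Contributions

We consider stationary sources satisfying condition (M) below, which includes positive Markov and hidden Markov sources.

- For $1/2<s_P<\infty$, we determine the structure of the optimal test channel and prove exponential convergence in the block length, uniqueness and smoothness (Theorem 1). The decay constants do not depend on the alphabet or the distortion measure.
- The proof rests on a locality theorem for the optimality equations (Theorem 2). The threshold $1/2$ is sharp for its first estimate (Proposition 2).
- We show that, at every $D>0$, the method covers all sufficiently small $P>0$ (Theorem 3), and we obtain a polynomial-time algorithm there (Theorem 4).

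### C. Notation

Logarithms are natural, $\log$ and $\exp$ act entrywise, and $\|\cdot\|$ is the maximum norm. We write $[a:b]$ for an integer interval and $x_a^b=(x_a,\dots,x_b)$. The relation $a_n\asymp b_n$ means that the ratio lies between two positive constants, uniformly in the block lengths and the arguments.

The alphabet $\mathcal X$ is finite. The distortion $d:\mathcal X^2\to[0,d_{\max}]$ satisfies $d(x,x)=0$, and $d_n(x,y)=\sum_{i=1}^n d(x_i,y_i)$.

## II. Preliminaries

### A. Sources with Memory

Given functions $g_n$ on $\mathcal X^n$, with $g_0=0$, define their *interaction* by $G_1=g_1$ and
$$G_k(x)=g_k(x_1^k)-g_{k-1}(x_1^{k-1})-g_{k-1}(x_2^k)+g_{k-2}(x_2^{k-1}),\qquad k\ge2. \tag{1}$$
Telescoping gives
$$g_n(x)=\sum_{I\subseteq[1:n]}G_{|I|}(x_I), \tag{2}$$
where $I$ runs over nonempty intervals.

Let the source be stationary with positive block laws $p_n$, and let $\Phi_k$ be the interaction of $(\log p_n)$. For $k\ge2$, this is the conditional information density of $X_1$ and $X_k$ given the letters between them. We assume throughout that, for some $B<\infty$ and $\lambda\in(0,1)$,
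$$\|\Phi_k\|\le B\lambda^k,\qquad k\ge2. \tag{M}$$

A Markov source of order $m$ with positive transition probabilities has $\Phi_k=0$ for $k\ge m+2$, so it satisfies (M). So does a hidden Markov source with a positive hidden transition matrix, by Birkhoff's contraction theorem [15], after discarding letters that are never emitted.

With $B_0=\sum_{k\ge2}(k-1)B\lambda^k$, equation (2) gives
$$e^{-B_0}\,p_n\otimes p_m\le p_{n+m}\le e^{B_0}\,p_n\otimes p_m. \tag{3}$$

### B. Rate-Distortion-Perception Functions

**Definition 1** (RDPF). Let $\pi$ range over joint laws of $(X^n,Y^n)$ with first marginal $p_n$, and let $q$ denote the second marginal. Define
$$R_n(D,P)=\frac1n\min\Big\{I(X^n;Y^n):\ \mathbb E\,d_n\le nD,\ \ D_{KL}(q\|p_n)\le nP\Big\} \tag{4}$$
and $R(D,P)=\lim_nR_n(D,P)$. We write $R(D)$ for the classical rate-distortion function, and $R(D,0^+)=\lim_{P\downarrow0}R(D,P)$.

With unlimited common randomness, any test channel can be simulated exactly by a variable-length code of length $I+\log(I+1)+O(1)$, where $I$ is its mutual information, and no code does better than $I$ [20], [21]. Hence $R(D,P)$ is the operational minimum rate.

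For $s=(s_D,s_P)\ge0$, put
$$L_n(\pi)=I(X^n;Y^n)+s_D\,\mathbb E\,d_n+s_PD_{KL}(q\|p_n),\qquad F_n(s)=\min_\pi L_n(\pi). \tag{5}$$

**Lemma 1** (Duality). *For $D,P>0$, the limit $R(D,P)$ exists and is convex and nonincreasing. The limit $F(s)=\lim_nF_n(s)/n$ exists and is concave, nondecreasing and Lipschitz. Moreover,*
$$F(s)=\inf_{D,P>0}\{R(D,P)+s_DD+s_PP\},\qquad R(D,P)=\max_{s\ge0}\{F(s)-s_DD-s_PP\}. \tag{6}$$
*Every maximizer, which we call a multiplier of $(D,P)$, satisfies $s_DD+s_PP\le\log|\mathcal X|$.*

*Proof:* See Appendix A.

### C. The Family of $f$-Divergences on Blocks

Let $D_f(p\|q)=\sum_yq(y)f(p(y)/q(y))$, with the conventions of [3]. The following elementary fact explains the choice of divergence in (4).

**Proposition 1.** *Let $D,P>0$, and replace the perception constraint in (4) by $D_f(p_n\|q)\le\varepsilon_n$.*

*(a) If $f(0)<\infty$ and $\varepsilon_n\to\infty$, the limit is $R(D)$.*

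*(b) If $t\mapsto f(e^{-t})$ is convex and strictly increasing on $\mathbb R$, and $\varepsilon_n=f(e^{-nP})$, the limit is $R(D,P)$.*

*Proof:* See Appendix A.

Case (a) contains $D_{KL}(p\|q)$, the Jensen–Shannon divergence, total variation, and the $\alpha$-divergences with $\alpha>0$. Case (b) contains those with $\alpha\le0$, once a multiple of $u-1$ is removed from $f(u)$. At these budgets, every divergence listed in [3] therefore either has no effect or leads to the function studied here.

## III. Main Results

Put $K_n(x,y)=e^{-s_Dd_n(x,y)}$ and
$$\kappa=\frac1{s_P}-1.$$
Note that $|\kappa|<1$ exactly when $1/2<s_P<\infty$. For $f=-\log$, the optimality conditions of [3] can be written as
$$\phi=\log K_n\big(p_ne^{\kappa\gamma}\big),\qquad \gamma=\log K_n^{\top}\big(p_ne^{-\phi}\big). \tag{7}$$

**Lemma 2** (Parametric solution). *Let $s_D\ge0$ and $s_P>0$. If $(\phi,\gamma)$ solves (7), then the unique minimizer in (5), its output law, and its value are*
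$$\pi_n(x,y)=p_n(x)p_n(y)K_n(x,y)e^{\kappa\gamma(y)-\phi(x)},\qquad q_n=p_ne^{\gamma/s_P},\qquad F_n=-\mathbb E\,\phi(X^n). \tag{8}$$
*Every admissible $\pi$, with output law $q$, satisfies*
$$L_n(\pi)=F_n+D_{KL}\big(\pi_{X|Y}\,\|\,(\pi_n)_{X|Y}\mid q\big)+s_PD_{KL}(q\|q_n). \tag{9}$$
*If $s_P>1/2$, the map taking $\gamma$ through the two equations (7) is a $|\kappa|$-contraction. Hence (7) has exactly one solution $(\phi_n,\gamma_n)$.*

*Proof:* See Appendix B.

Let $U_k$ and $V_k$ be the interactions of $(\phi_n)$ and $(\gamma_n)$. By (2) and (8), the optimal test channel at every block length is
$$\pi_n(y|x)=p_n(y)\exp\Big\{-s_Dd_n(x,y)+\sum_{I\subseteq[1:n]}\big[\kappa V_{|I|}(y_I)-U_{|I|}(x_I)\big]\Big\}.$$
Our main theorem shows that long intervals contribute exponentially little.

**Theorem 1** (Structure of the optimum). *Assume (M), and let $0<\theta<1$. There are $C<\infty$ and $\rho\in(0,1)$, computable from $(B,\lambda,\theta)$ alone, such that the following hold whenever $s_D\ge0$ and $|1/s_P-1|\le\theta^2$.*

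*(a) For all $k\ge2$, $\|U_k\|\le C\rho^k$ and $\|V_k\|\le C\rho^k$.*

*(b) $F(s)=-\sum_{k\ge1}\mathbb E\,U_k(X^k)$, and for all $n\ge1$,*
$$\big|F(s)-\big(F_{n+1}(s)-F_n(s)\big)\big|\le C\rho^n.$$

*(c) Exactly one stationary joint process has the source as its first component and block laws $\bar\pi_n$ with $L_n(\bar\pi_n)/n\to F(s)$. It is ergodic and has the Gibbs property $\bar\pi_n\asymp\pi_n$.*

*(d) $F$ is $C^\infty$ on $[0,\infty)\times(1/2,\infty)$. The increments in $n$ of $\mathbb E_{\pi_n}d_n$ and $D_{KL}(q_n\|p_n)$ converge exponentially fast to $(D_s,P_s)=\nabla F(s)$. If $D_s,P_s>0$, then $R(D_s,P_s)=F(s)-s_DD_s-s_PP_s$.*

*Proof:* See Appendix D.

### A. Locality of the Optimality Equations

Let $\varphi$ be a real function on a product $\mathcal A_1\times\dots\times\mathcal A_N$ of finite sets. A *window* $W$ is an interval of sites, and an empty window is a cut between adjacent sites. Write a configuration as $(u,y,v)$, listing the sites to the left of, inside, and to the right of $W$. Define
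$$\omega_W(\varphi)=\max\big|\varphi(u,y,v)-\varphi(u',y,v)-\varphi(u,y,v')+\varphi(u',y,v')\big|.$$
Let $\omega_\ell(\varphi)$ be the maximum over windows with at least $\ell$ sites, or zero if there are none. This seminorm measures interaction across a gap of length $\ell$.

**Theorem 2** (Locality). *Let $K=K^{(1)}\otimes\dots\otimes K^{(N)}$, where $K^{(i)}$ is a nonnegative matrix on $\mathcal A_i\times\mathcal A_i$ with no zero row or column. Let $\theta,\mu\in(0,1)$ and $|\kappa|\le\theta^2$, and suppose that $\omega_\ell(h)\le b\mu^\ell$ for all $\ell\ge0$. If*
$$\phi=\log Ke^{h+\kappa\gamma},\qquad\gamma=\log K^{\top}e^{h-\phi}, \tag{10}$$
*then $\omega_\ell(\phi)\le C\rho^\ell$ and $\omega_\ell(\gamma)\le C\rho^\ell$ for all $\ell\ge0$. The constants $C<\infty$ and $\rho<1$ are computable from $(b,\mu,\theta)$ alone.*

*Proof:* See Appendix C.

The proof first bounds the interaction across a cut. This bound may be large, but it forces the interaction across a sufficiently long gap to be small. A quadratic recursion then gives exponential decay. The first step cannot be extended below the threshold.

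**Proposition 2** (Threshold). *Fix $s_P>0$. The ratio $\omega_0(\log q_2)/\omega_0(\log p_2)$ is bounded over all finite alphabets, distortion measures, $s_D\ge0$, and positive first-order Markov sources that are not memoryless, if and only if $s_P>1/2$.*

*Proof:* See Appendix E.

This concerns a bound uniform over alphabets. It does not show that any fixed source has a transition at $s_P=1/2$.

### B. The Region Covered

For $D>0$, let $P_*(D)$ be the supremum of those $P>0$ for which $(D,P)$ has a multiplier with $s_P>1/2$. Set $P_*(D)=0$ if there are none.

**Theorem 3.** *Assume (M), and let $D>0$.*

*(a) If $R(D,0^+)>R(D)$, then $P_*(D)>0$. For $0<P<P_*(D)$, every multiplier of $(D,P)$ has $s_P>1/2$.*

*(b) Otherwise, $R(D,P)=R(D)=\max_{s_D\ge0}\{F(s_D,1)-s_DD\}$ for every $P>0$.*

*(c) Under Hamming distortion, case (a) holds for every $D<1-\sum_xp_1(x)^2$, unless the source is i.i.d. uniform.*

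*Proof:* See Appendix F.

## IV. Algorithmic Implementation and Convergence Analysis

By Theorem 1(b), two consecutive blocks of logarithmic length suffice.

**Algorithm 1** (Block increment scheme)

**Require:** $s_D\ge0$, $s_P>1/2$, a tolerance $\epsilon$, and the constants $C,\rho$ of Theorem 1.

1. Let $n$ be the least positive integer with $C\rho^n\le\epsilon/2$.
2. For each $m\in\{n,n+1\}$, start from $\gamma=0$ and repeat the following updates until $\delta\le\epsilon/4$:
$$\phi\leftarrow\log K_m(p_me^{\kappa\gamma}),\quad \gamma'\leftarrow\log K_m^\top(p_me^{-\phi}),\quad \delta\leftarrow\frac{\|\gamma'-\gamma\|}{1-|\kappa|},\quad\gamma\leftarrow\gamma'.$$
Then set $\hat F_m=-\mathbb E\,\phi(X^m)$.

**Ensure:** $\hat F_{n+1}-\hat F_n$.

We count arithmetic operations, exponentials and logarithms.

**Theorem 4** (Polynomial time). *Fix a distortion measure and a source satisfying (M) whose word probabilities can be evaluated in time polynomial in the word length.*

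*(a) For fixed $s_D\ge0$ and $s_P>1/2$, Algorithm 1 returns $F(s)$ to within $\epsilon$ in $\epsilon^{-A}\operatorname{polylog}(1/\epsilon)$ operations, where $A=\log|\mathcal X|/\log(1/\rho)$.*

*(b) Fix $D>0$. In case (a) of Theorem 3, fix $P\in(0,P_*(D))$, and in case (b), fix any $P>0$. Then $R(D,P)$ can be computed to within $\epsilon$ in time polynomial in $1/\epsilon$.*

*Proof:* (a) By contraction, the final $\phi$ satisfies $\|\phi-\phi_m\|\le|\kappa|\delta\le\epsilon/4$. Theorem 1(b) then gives the stated accuracy. The first value of $\delta$ is $O(m)$ by (12) below, so $O(\log(1/\epsilon))$ iterations suffice. Since $K_m$ is a tensor product, each iteration costs $O(m|\mathcal X|^{m+1})$ operations.

(b) In the first case, a multiplier lies in the rectangle
$$[0,D^{-1}\log|\mathcal X|]\times[\sigma,P^{-1}\log|\mathcal X|]$$
for some fixed $\sigma>1/2$. One value of $\theta$ serves on this whole rectangle. As $F$ is Lipschitz, it suffices to maximize in (6) over a grid of $O(\epsilon^{-2})$ points. In the second case, use a one-dimensional grid on $s_P=1$, $0\le s_D\le D^{-1}\log|\mathcal X|$. ∎

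**Remark 1.** The exponent depends on the source and on the perception multiplier. The value of $\rho$ supplied by our proof is very close to one, so Theorem 4 is a statement about complexity and not a practical running-time estimate.

## V. Examples

**Example 1.** Consider the binary symmetric Markov source with transition probability $a\in(0,1/2)$, under Hamming distortion. Gray's formula for $R(D)$ holds only for
$$D\le\tfrac12\Big(1-\sqrt{1-a^2/(1-a)^2}\Big).$$
By Theorem 3(c), $P_*(D)>0$ for every $D\in(0,1/2)$, however small $a$ is. On the whole region $0<P<P_*(D)$, the perception constraint is active and $R(D,P)$ is computable in polynomial time.

**Example 2.** At $s_P=1$ we have $\kappa=0$, and the optimal channel is $\pi_n(y|x)\propto p_n(y)e^{-s_Dd_n(x,y)}$. Thus
$$F(s_D,1)=-\lim_n\frac1n\,\mathbb E\log\sum_yp_n(y)e^{-s_Dd_n(X^n,y)}.$$
This is the quantity that governs random codebooks drawn from the source law [22]. Theorem 1 applies on both sides of this explicitly solvable curve.

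## VI. Conclusion and Future Directions

For sources satisfying (M), a relative entropy constraint with $1/2<s_P<\infty$ forces the optimal test channel to have exponentially decaying memory. This reduces a multi-letter problem to two blocks of logarithmic length. We do not know whether the same holds for each fixed source when $0<s_P\le1/2$, or at perfect realism $P=0$. It is also open whether $F$ is real-analytic in the range where we proved it smooth.

## Appendix A: Proofs of Lemma 1 and Proposition 1

We first record a standard fact from the theory of Gibbs measures (compare [23]).

**Lemma 3.** *Let $\mu_n$ be positive probability vectors on words of length $n$, with $\mu_{n+m}\asymp\mu_n\otimes\mu_m$. Then there is a stationary ergodic process $\bar\mu$ with $\bar\mu_n\asymp\mu_n$. Every stationary process $\nu$ with $D_{KL}(\nu_n\|\mu_n)=o(n)$ equals $\bar\mu$.*

*Proof:* Under $\mu_N$, the law of any $n$ consecutive letters is within a constant factor of $\mu_n$. Average over positions and take a subsequential limit as $N\to\infty$ to obtain $\bar\mu$.

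For some $c>0$, cylinder events on disjoint intervals satisfy $\bar\mu(E\cap E')\ge c\,\bar\mu(E)\bar\mu(E')$. Approximating an invariant set and its complement by such events proves ergodicity.

Put $a_n=D_{KL}(\nu_n\|\bar\mu_n)$. Subadditivity of entropy gives $a_{n+m}\ge a_n+a_m-c'$ for a constant $c'$. Since $a_n=o(n)$, Fekete's lemma gives $a_n\le c'$ for all $n$. Hence $\nu\ll\bar\mu$, and ergodicity gives $\nu=\bar\mu$. ∎

*Proof of Lemma 1:* Take an $m$-letter channel with information $I'$ and output law $q'$. For $n=km+r$ with $0\le r<m$, apply it independently to $k$ blocks and copy the remaining letters. The information is at most $kI'+r\log|\mathcal X|$. By (3), the output law $q$ satisfies, on its support,
$$\log\frac{q(y)}{p_n(y)}\le2kB_0+\sum_{j=1}^k\log\frac{q'(y^{(j)})}{p_m(y^{(j)})}, \tag{11}$$
where $y^{(j)}$ is the $j$th block.

Each $R_m$ is convex and nonincreasing on the closed quadrant, with values in $[0,\log|\mathcal X|]$. For large $m$, therefore,
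$$\limsup_nR_n(D,P)\le R_m\Big(D,P-\frac{2B_0}m\Big)\le R_m(D,P)+\frac{2B_0\log|\mathcal X|}{mP}.$$
Taking the lower limit in $m$ shows that $R$ exists.

By (3), $D_{KL}(q\|p_n)\le n(B_0-\log\min p_1)$ for every $q$. Hence the concave nondecreasing functions $F_n/n$ are uniformly Lipschitz.

Clearly $\limsup F_n/n$ is at most the infimum in (6). Conversely, along a subsequence attaining $\liminf F_n/n$, let the optimal per-letter distortion and divergence converge to $(D',P')$. For every $\delta>0$,
$$\liminf F_n/n\ge R(D'+\delta,P'+\delta)+s_DD'+s_PP'.$$
Letting $\delta\downarrow0$ proves the first formula. The second follows by taking a subgradient of $R$. The bound on multipliers follows from $R\ge0$ and $F\le\log|\mathcal X|$. ∎

*Proof of Proposition 1:* (a) Take an optimal classical channel at distortion $D'<D$. With a small probability $\eta$, replace its output by an independent sample from $p_n$. Information does not increase, and per-letter distortion increases by at most $\eta d_{\max}$. Now $q\ge\eta p_n$, so $D_f(p_n\|q)\le\max\{f(0),f(1/\eta)\}$, which is eventually below $\varepsilon_n$. Let $D'\uparrow D$. The converse is immediate.

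(b) The hypothesis gives $f'(\infty)=0$, so Jensen's inequality yields $D_f(p_n\|q)\ge f(e^{-D_{KL}(q\|p_n)})$. This proves the converse.

For achievability, take $D'<D$, $P'<P$, and $m$ with $2B_0/m<P-P'$. Apply an optimal channel for $R_m(D',P')$ blockwise. The output block process is ergodic by Lemma 3. By (11) and the ergodic theorem, the event $q(Y^n)>\frac12e^{nP}p_n(Y^n)$ has vanishing probability.

On that event, replace $Y^n$ by an independent sample from $p_n$. This does not increase information and adds $o(n)$ distortion. For large $n$, the new output law is at most $e^{nP}p_n$, so it meets the constraint. Let $m\to\infty$, and then $(D',P')\to(D,P)$. ∎

## Appendix B: Proof of Lemma 2

By (7), the law $\pi_n$ in (8) has marginals $p_n$ and $q_n=p_ne^{\gamma/s_P}$. Its backward channel is
$$\pi_n(x|y)=p_n(x)K_n(x,y)e^{-\phi(x)-\gamma(y)}.$$
For any admissible $\pi$, it follows that
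$$I(X^n;Y^n)+s_D\mathbb E\,d_n=D_{KL}\big(\pi_{X|Y}\|(\pi_n)_{X|Y}\mid q\big)-\mathbb E\,\phi(X^n)-\mathbb E_q\gamma,$$
$$s_PD_{KL}(q\|p_n)=s_PD_{KL}(q\|q_n)+\mathbb E_q\gamma.$$
Adding these identities proves (9), optimality and uniqueness.

The map $g\mapsto\log K_ne^g$ is monotone and commutes with adding constants, so it is nonexpansive. The same holds for $K_n^\top$, which proves contraction. The first iterate from $\gamma=0$ has norm at most $ns_Dd_{\max}$, so
$$\|\gamma_n\|\le\frac{ns_Dd_{\max}}{1-|\kappa|}. \tag{12}$$
∎

## Appendix C: Proof of Theorem 2

### 1) Cross-ratios

For a positive matrix $Z$, put
$$\chi(Z)=\max_{u,u',v,v'}\log\frac{Z(u,v)Z(u',v')}{Z(u,v')Z(u',v)}.$$
If $S$ and $T$ are nonnegative matrices without zero rows, then
$$\chi(SZT^\top)\le\chi(Z). \tag{13}$$
To see this, multiply $Z(u,v)Z(u',v')\le e^{\chi(Z)}Z(u,v')Z(u',v)$ by $S(i,u)S(i',u')T(j,v)T(j',v')$ and sum.

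If $Z$ is a joint law, summing the same inequality shows that $Z$ dominates $e^{-\chi(Z)}$ times the product of its marginals. Subtract this product and apply the Cauchy–Schwarz inequality to the remainder. For centered functions $g$ and $g'$ of the two coordinates, we obtain
$$|\mathbb E\,gg'|\le\big(1-e^{-\chi(Z)}\big)\|g\|_2\|g'\|_2. \tag{14}$$

A *weight* on a window $W$ is a product $w(y)=\prod_{i\in W}w_i(y_i)$ of nonnegative, nonzero functions. Define
$$\psi_W(\varphi)=\sup_w\ \chi\Big(\Big[\sum_yw(y)e^{\varphi(u,y,v)}\Big]_{u,v}\Big),$$
and let $\psi_\ell$ be the maximum over windows with at least $\ell$ sites. Restricting $w$ to point masses gives $\omega_W$.

By (13), enlarging a window cannot increase $\psi_W$. In particular, $\psi_\ell\le\psi_0=\omega_0$. For fixed outputs inside $W$, the corresponding rows of the kernels form a weight, so (13) also gives
$$\omega_\ell(\log Ke^\varphi)\le\psi_\ell(\varphi), \tag{15}$$
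and likewise for $K^\top$.

### 2) Two bounds on $\psi$

**Lemma 4.** *For every $\varphi$ and all integers $r,j,t\ge1$ and $k\ge3$,*
$$\psi_{2^jr}\le\omega_r+e^{\omega_0}\big(1-\tfrac12e^{-\omega_0}\big)^j, \tag{16}$$
$$\psi_{kt}\le\omega_{(k-2)t}+e^{2\omega_0}\sum_{a,a'=1}^{k-2}\psi_{at}\,\psi_{a't}\,\tau_{k-a-a'-2}, \tag{17}$$
*where $\tau_c=\psi_{ct}$ for $c\ge1$ and $\tau_c=1$ for $c\le0$.*

*Proof:* Fix a window $W$, a weight $w$, left configurations $u_0,u_1$, and right configurations $v_0,v_1$. For $i,i'\in\{0,1\}$, define probability laws on the support of $w$ by
$$\nu_{ii'}(y)=w(y)e^{\varphi(u_i,y,v_{i'})}/Z_{ii'}.$$
Expectations below are under $\nu_{00}$. Put $G=\nu_{10}/\nu_{00}$ and $H=\nu_{01}/\nu_{00}$. Both have mean one, and their logarithms have oscillation at most $\omega_0$. Hence $G,H\le e^{\omega_0}$.

For a subwindow $J\subseteq W$, let $G_J=\mathbb E[G|y_J]$ and $H_J=\mathbb E[H|y_J]$. For fixed $y_J$, the $2\times2$ matrix $[Z_{ii'}\nu_{ii'}(y_J)]$ has cross-ratio at most $\omega_J$, by (13). Thus
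$$Z_{11}\nu_{11}(y_J)\le e^{\omega_J}\,\frac{Z_{10}Z_{01}}{Z_{00}}\cdot\frac{\nu_{10}(y_J)\nu_{01}(y_J)}{\nu_{00}(y_J)}.$$
Summing over $y_J$ and using $\log(1+x)\le x$ gives
$$\log\frac{Z_{00}Z_{11}}{Z_{10}Z_{01}}\le\omega_J+\operatorname{Cov}(G_J,H_J). \tag{18}$$

We also use the following consequence of (13). Under $\nu_{00}$, the joint law of the sites on the two sides of a subwindow $W'$ has cross-ratio at most $\psi_{W'}$. So (14) applies to functions of these two groups of sites.

*Proof of (16).* Let $W$ consist of $2^j$ consecutive blocks $J_i$ of length $r$. Put $g_i=G_{J_i}-1$ and $\varrho=1-e^{-\omega_0}$. By (14), centered functions $S,S'$ on opposite sides of a cut satisfy
$$\|S+S'\|_2^2\le(1+\varrho)\big(\|S\|_2^2+\|S'\|_2^2\big).$$
Dyadic induction gives $\|\sum_ig_i\|_2^2\le(1+\varrho)^j\sum_i\|g_i\|_2^2$. On the other hand,
$$\sum_i\|g_i\|_2^2=\mathbb E\Big[(G-1)\sum_ig_i\Big]\le e^{\omega_0/2}\Big\|\sum_ig_i\Big\|_2.$$
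Hence $\sum_i\|g_i\|_2^2\le e^{\omega_0}(1+\varrho)^j$, and the same holds for $H$. Some block $J_i$ therefore has
$$\operatorname{Cov}(G_{J_i},H_{J_i})\le e^{\omega_0}\Big(\frac{1+\varrho}2\Big)^j.$$
Apply (18) to this block and take the supremum over all choices.

*Proof of (17).* Let $W$ consist of blocks $I_1,\dots,I_k$ of length $t$, and take $J=I_2\cup\dots\cup I_{k-1}$. Define
$$G^{(a)}=\mathbb E[G\mid y_{I_2},\dots,y_{I_{a+1}}],\qquad G^{(0)}=1,\qquad g_a=G^{(a)}-G^{(a-1)}.$$
Then $G_J-1=\sum_{a=1}^{k-2}g_a$.

Fix $y_{I_2},\dots,y_{I_a}$. Consider the window $I_1\cup\dots\cup I_a$, with the given weight on $I_1$ and point masses elsewhere. Summing out the blocks after $I_{a+1}$ and using (13), we see that $\log G^{(a)}$ has oscillation at most $\psi_{at}$ as a function of $y_{I_{a+1}}$. Since $G^{(a-1)}$ is an average of these values and $G^{(a)}\le e^{\omega_0}$,
$$\|g_a\|\le e^{\omega_0}\psi_{at}.$$

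Revealing blocks from the right gives, in the same way, $H_J-1=\sum_{a'=1}^{k-2}g'_{a'}$. Here $g'_{a'}$ depends only on $I_{k-a'},\dots,I_{k-1}$, and $\|g'_{a'}\|\le e^{\omega_0}\psi_{a't}$.

If $c=k-a-a'-2\ge1$, the sites on which $g_a$ and $g'_{a'}$ depend are separated by $c$ blocks. Using (14) in that case, and the trivial bound otherwise, we get
$$|\mathbb E\,g_ag'_{a'}|\le e^{2\omega_0}\psi_{at}\psi_{a't}\tau_c.$$
Summing and applying (18) proves (17). ∎

### 3) A bound across cuts

Put $\alpha=h+\kappa\gamma$, $\beta=h-\phi$, and
$$m_\ell=\max\{\psi_\ell(\alpha),\ \theta\,\psi_\ell(\beta)\}.$$
By (10) and (15), $\omega_\ell(\phi)\le m_\ell$ and $\omega_\ell(\gamma)\le m_\ell/\theta$. It therefore suffices to prove that $m_\ell$ decays exponentially. Since $|\kappa|\le\theta^2$, these bounds also give
$$\max\{\omega_\ell(\alpha),\ \theta\,\omega_\ell(\beta)\}\le b\mu^\ell+\theta m_\ell. \tag{19}$$
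At $\ell=0$, the left side equals $m_0$. Hence $m_0\le b/(1-\theta)$, and both $\omega_0(\alpha)$ and $\omega_0(\beta)$ are at most $A_0=b/(\theta(1-\theta))$.

### 4) Smallness across long gaps

Put $\eta_j=e^{A_0}(1-\frac12e^{-A_0})^j$. Applying (16) to $\alpha$ and $\beta$, and then (19), gives
$$m_{2^jr}\le b\mu^r+\theta m_r+\eta_j.$$
Iterating $i$ times,
$$m_{2^{ij}r}\le\theta^iA_0+\frac{b\mu^r+\eta_j}{1-\theta}. \tag{20}$$
The sequence $m_\ell$ is nonincreasing. Thus $m_t\to0$ as $t\to\infty$, at an explicit rate depending only on $(b,\mu,\theta)$.

### 5) Exponential decay

Put $C_1=e^{2A_0}\theta^{-2}$. From (17) and (19), for $k\ge3$,
$$m_{kt}\le b\mu^{(k-2)t}+\theta m_{(k-2)t}+C_1\sum_{a,a'=1}^{k-2}m_{at}\,m_{a't}\,\tilde\tau_{k-a-a'-2}, \tag{21}$$
where $\tilde\tau_c=m_{ct}$ for $c\ge1$ and $\tilde\tau_c=1$ otherwise.

Let $z=\theta^{-1/4}>1$ and $S_M=\sum_{k=1}^Mz^km_{kt}$. Multiply (21) by $z^k$, sum over $3\le k\le M+1$, and add the terms $k=1,2$. This yields
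$$S_{M+1}\le e_t+\sqrt\theta\,S_M+C_1z^2S_M^2\Big(\frac z{z-1}+S_M\Big),\qquad e_t=2z^2m_t+z^2b\sum_{k\ge1}(z\mu^t)^k.$$
Choose $S_*\in(0,1]$ with
$$C_1z^2S_*\Big(\frac z{z-1}+1\Big)\le\frac{1-\sqrt\theta}2.$$
By (20), we can choose $t$, depending only on $(b,\mu,\theta)$, so that $e_t\le(1-\sqrt\theta)S_*/2$. Induction from $S_0=0$ now gives $S_M\le S_*$ for every $M$.

Consequently $m_{kt}\le z^{-k}$ for all $k\ge1$. Together with $m_\ell\le A_0$ and monotonicity, this proves the theorem with $\rho=z^{-1/t}$. ∎

## Appendix D: Proof of Theorem 1

**(a)** Fix $k\ge2$. For $i,j\in\{0,1\}$, define laws on $\mathcal X^k$ by
$$p^{11}=p_k,\qquad p^{01}=p_1\otimes p_{k-1},\qquad p^{10}=p_{k-1}\otimes p_1,\qquad p^{00}=p_1\otimes p_{k-2}\otimes p_1.$$
Add two sites, $0$ and $k+1$, which carry $i$ and $j$ and have identity kernels. Put $h(i,x,j)=\log p^{ij}(x)$.

The function $h$ is obtained from $\sum_I\Phi_{|I|}(x_I)$ as follows. Each term with $|I|\ge2$ is multiplied by $i$ if $1\in I$, and by $j$ if $k\in I$. A term with $|I|=r\ge2$ thus depends only on $I$ and its two neighboring sites. It can affect $\omega_W$ only if $r\ge|W|$, and at most $r+1$ terms of length $r$ affect a given window. Therefore
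$$\omega_\ell(h)\le4B\sum_{r\ge\max(\ell,2)}(r+1)\lambda^r\le b\lambda^{\ell/2},$$
where $b$ depends only on $(B,\lambda)$.

Because the end kernels are identities, (10) splits into the four systems (7) for the laws $p^{ij}$. For a product law, the sum of the solutions for its factors is a solution. For example,
$$\phi(0,x,1)=\phi_1(x_1)+\phi_{k-1}(x_2^k).$$
The single-letter terms cancel in the mixed difference, leaving
$$\phi(1,x,1)-\phi(0,x,1)-\phi(1,x,0)+\phi(0,x,0)=U_k(x).$$
Theorem 2, applied to the window $[1:k]$, gives $\|U_k\|\le C\rho^k$. The same argument applies to $V_k$.

**(b)** By (2), (8) and stationarity,
$$F_n=-\sum_{k\le n}(n-k+1)\,\mathbb E\,U_k,\qquad F_{n+1}-F_n=-\sum_{k\le n+1}\mathbb E\,U_k.$$
Now use (a) and enlarge $C$.

**(c)** By (M), (8) and (a), the functions $\log\pi_n$ have an exponentially decaying interaction. Hence $\pi_{n+m}\asymp\pi_n\otimes\pi_m$, and Lemma 3 provides a stationary ergodic $\bar\pi$ with $\bar\pi_n\asymp\pi_n$. Its first component has block laws comparable to $p_n$, so it is the source, again by Lemma 3.

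By (9) and the chain rule, every admissible $\pi$ satisfies
$$\min(1,s_P)\,D_{KL}(\pi\|\pi_n)\le L_n(\pi)-F_n\le\max(1,s_P)\,D_{KL}(\pi\|\pi_n).$$
The upper bound gives $L_n(\bar\pi_n)=F_n+O(1)$. The lower bound and Lemma 3 give uniqueness.

**(d)** Use $(s_D,\kappa)$ as parameters, and work in a compact rectangle on which $|\kappa|<\bar\kappa<1$. Choose $r\in(0,\pi/2)$ with $\bar\kappa<\cos^2r$.

For complex $w$ with $\|w\|\le r$, we have $\operatorname{Re}\mathbb E\,e^w\ge\cos r\cdot\mathbb E|e^w|$. On this ball, $w\mapsto\log\mathbb E\,e^w$ is therefore holomorphic, vanishes at zero, and has Lipschitz constant at most $1/\cos r$.

Perturb the parameters by complex numbers $(\sigma,\tau)$, and write the unknowns as $\phi_n+\xi$ and $\gamma_n+\zeta$. With expectations under $\pi_n$, system (7) becomes
$$\xi(x)=\log\mathbb E\big[e^{(\kappa+\tau)\zeta(Y)+\tau\gamma_n(Y)-\sigma d_n}\,\big|\,X=x\big],\qquad \zeta(y)=\log\mathbb E\big[e^{-\xi(X)-\sigma d_n}\,\big|\,Y=y\big].$$
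For $|\sigma|,|\tau|\le c/n$, bound (12) makes $\eta=|\tau|\|\gamma_n\|+|\sigma|nd_{\max}$ of order $c$, uniformly in $n$. Choose $c$ small enough that
$$|\kappa+\tau|\le\bar\kappa,\qquad \frac{\bar\kappa r+\eta}{\cos r}+\eta\le r\cos r.$$
The composite map then preserves the ball $\|\zeta\|\le r$ and contracts it with factor at most $\bar\kappa/\cos^2r$. Its fixed point is holomorphic in $(\sigma,\tau)$, and $\|\xi\|\le r$.

Cauchy's estimates now show that the derivatives of $F_n$ of order $j\ge1$ are $O(n^j)$, uniformly on the rectangle. Consider
$$u_n=F_n-2F_{n-1}+F_{n-2}=-\mathbb E\,U_n.$$
It satisfies $\|u_n\|_{C^0}=O(\rho^n)$ and $\|u_n\|_{C^{2j}}=O(n^{2j})$. The Landau–Kolmogorov inequality on a rectangle,
$$\|u\|_{C^j}\le C_j\|u\|_{C^0}^{1/2}\|u\|_{C^{2j}}^{1/2},$$
gives $\|u_n\|_{C^j}=O(n^j\rho^{n/2})$. The series in (b) thus converges exponentially fast in every $C^j$.

Finally, $F_n$ is a differentiable minimum of affine functions of $s$, so
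$$\nabla F_n=\big(\mathbb E_{\pi_n}d_n,\ D_{KL}(q_n\|p_n)\big).$$
This extends to $s_D=0$ by continuity, and proves the claim about increments. The formula for $R(D_s,P_s)$ follows from concavity of $F$ and (6). ∎

## Appendix E: Proof of Proposition 2

Put $b=\omega_0(\log p_2)$. If $s_P>1/2$, then (15) gives
$$\omega_0(\phi)\le b+|\kappa|\,\omega_0(\gamma),\qquad \omega_0(\gamma)\le b+\omega_0(\phi).$$
Hence $\omega_0(\gamma)\le2b/(1-|\kappa|)$, and (8) bounds the ratio.

Now let $\kappa\ge1$, and suppose the ratio is bounded. Take $\mathcal X=\{\pm1\}^m$, let $d$ count differing coordinates, and fix $s_D>0$. For a zero-mean function $g$ on $\mathcal X$, consider the Markov source with
$$p_2(x_1,x_2)=4^{-m}\big(1+\eta\,g(x_1x_2)\big),$$
where the product $x_1x_2$ is taken coordinatewise.

At $\eta=0$, system (7) has a constant solution. Let $T$ be $K_2$ normalized to a symmetric stochastic matrix. Since $I+\kappa T^2$ is invertible, the implicit function theorem gives a solution for small $\eta$, which is optimal by Lemma 2. Its derivative at $\eta=0$ satisfies
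$$(I+\kappa T^2)\dot\gamma=(T-T^2)g.$$
Thus $\dot\gamma=(\mathcal Mg)(y_1y_2)$, where $\mathcal M$ multiplies Walsh characters of degree $k$ by
$$M_k=\frac{r^k-r^{2k}}{1+\kappa r^{2k}},\qquad r=\tanh^2(s_D/2).$$

For zero-mean $g$, we have $\|g\|\le\omega_0(g(x_1x_2))\le4\|g\|$. Also $M_0=0$. The assumed bound therefore makes the maximum-norm operator norm of $\mathcal M$ bounded uniformly in $m$.

This norm is the total variation of the convolution kernel of $\mathcal M$. These kernels are exchangeable and consistent in $m$, so they define a finite exchangeable signed measure on $\{\pm1\}^{\mathbb N}$. Applying de Finetti's theorem to its positive and negative parts gives a finite signed measure $\nu$ on $[-1,1]$ with moments $M_k$.

Let $\nu'$ be the image of $\nu$ under $t\mapsto r^2t$. Comparing moments gives
$$\nu+\kappa\nu'=\delta_r-\delta_{r^2}.$$
Comparing atoms then gives $\nu\{r^{2j+1}\}=(-\kappa)^j$ for all $j\ge0$. Since $\kappa\ge1$, this contradicts the finiteness of $\nu$. ∎

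## Appendix F: Proof of Theorem 3

**(a) and (b).** If $s$ is a multiplier of $(D,P)$, then $-s_P$ is a subgradient of $R(D,\cdot)$. Monotonicity of subgradients proves the second assertion of (a). If $R(D,0^+)=R(D)$, then $R(D,\cdot)$ is constant and $P_*(D)=0$. It remains to show that $P_*(D)=0$ implies the identities in (b).

Suppose $P_*(D)=0$. The multipliers of $(D,P)$ are bounded as $P\downarrow0$. A subsequential limit $s$ satisfies $s_P\le1/2$ and
$$R(D,0^+)=F(s)-s_DD.$$
By (6), $F(s')-s'_DD\le R(D,0^+)$ for every $s'$. As $F$ is nondecreasing, $F(s_D,\cdot)$ is constant on $[1/2,\infty)$.

Let $\bar\pi$ be the stationary optimizer at $(s_D,1)$, with output process $\bar q$. Using it as a competitor at $(s_D,3/4)$ gives
$$F(s_D,\tfrac34)\le F(s_D,1)-\tfrac14\limsup_n\tfrac1nD_{KL}(\bar q_n\|p_n).$$
Hence $D_{KL}(\bar q_n\|p_n)=o(n)$, and Lemma 3 shows that $\bar q$ is the source. Thus $q_n\asymp p_n$, so $\gamma_n=\log(q_n/p_n)$ is bounded uniformly in $n$.

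By the first identity in Appendix B, every test channel now satisfies
$$I(X^n;Y^n)+s_D\mathbb E\,d_n\ge F_n(s_D,1)-O(1).$$
Therefore $R(D)\ge F(s_D,1)-s_DD=R(D,0^+)$. Since $R(D)\le R(D,P)\le R(D,0^+)$, this proves (b).

**(c).** Put $D_0=1-\sum_xp_1(x)^2$. At $s=(0,1)$ the optimizer is $p_n\otimes p_n$, so Theorem 1(d) gives $F(0,1)=0$ and $\partial_{s_D}F(0,1)=D_0$. By (6), $R(D,0^+)>0$ for $D<D_0$.

Suppose that $P_*(D)=0$ for such a $D$. The preceding argument supplies a value $s_D$ for which $\gamma_n$ is uniformly bounded at $(s_D,1)$. This value is positive, because $F(s_D,1)-s_DD=R(D,0^+)>0$. Thus $K_n$ is a multiple of $T^{\otimes n}$, where $T$ is a positive, symmetric, invertible stochastic matrix.

Let $a_n$ be the probability vector proportional to
$$p_ne^{-\phi_n}=p_n/(K_np_n).$$
By Theorem 1(a), $a_{n+m}\asymp a_n\otimes a_m$. Let $\bar a$ be the stationary process given by Lemma 3.

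Boundedness of $\gamma_n$ means that $T^{\otimes n}a_n\asymp|\mathcal X|^{-n}$. By Lemma 3, passing $\bar a$ through $T$ produces the i.i.d. uniform process. Since $T$ is invertible, $\bar a$ is itself i.i.d. uniform.

It follows that $p_n\asymp T^{\otimes n}p_n$. Both sides are block laws of stationary processes, so Lemma 3 gives $p_n=T^{\otimes n}p_n$ for every $n$. The only probability vector fixed by $T^{\otimes n}$ is the uniform one. Hence the source is i.i.d. uniform. ∎
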